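\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{One Batch at a Time: A Simpler Analysis of Batched Best Arm Identification with Adaptive Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Jin, Zhang and Zhou that the best of $n$ bandit arms can be found with a near-optimal number of samples and an instance-sensitive number of batches. We give a simpler, self-contained proof for the same algorithm with the same constants. The proof reduces the algorithm to one two-sided inequality between consecutive budgets. Its lower side bounds the number of batches by the iteration of an increasing function. Its upper side bounds the cost of every single batch, and the sample complexity follows by summing a geometric series.
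\end{abstract}

\section{Introduction}

When feedback is slow, as in a medical trial, a learner has to commit to many experiments before seeing any of their outcomes. Its cost then has two parts: how many experiments it runs, and how many times it waits. This paper concerns both costs in the following problem.

\medskip
\noindent{\bf Best Arm Identification in Multi-Armed Bandits.\ \ }
There are $n\ge2$ arms, and each pull of arm $j$ returns an independent sample from $\mathcal N(\mu_j,1)$. The instance $I=(\mu_1,\dots,\mu_n)$ is unknown. For the analysis, we number the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_n$. Given $\delta\in(0,1)$, the learner must output arm $1$ with probability at least $1-\delta$.

\medskip
\noindent{\bf Batched Learning.\ \ }
A batch is a collection of pulls that are all chosen before any of them is observed. With an \emph{adaptive grid}, both the contents and the size of a batch may depend on the earlier batches.

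\medskip
\noindent{\bf Sample and Batch Complexity.\ \ }
These are the number of pulls and the number of batches in a run. Write
\[
\Delta_j=\mu_1-\mu_j \qquad\text{and}\qquad H_I=\sum_{j=2}^n\Delta_j^{-2}.
\]
Successive elimination \citep{EMM02}, run on a geometric grid, uses $O(\log(1/\Delta_2))$ batches and, up to logarithmic factors, $H_I$ pulls. \citet{JZZ25} introduced a variant, Instance-Sensitive Successive Elimination (IS-SE), that keeps this sample complexity and often needs far fewer batches.

Their proof has three main parts. A joint induction compares the random budgets and the random sets of eliminated arms with deterministic counterparts. A potential is then tracked through the phases of the deterministic process. Finally, the pulls are counted arm by arm: the last budget of each arm is split into two terms, a triple sum is rearranged, and the fractions of arms eliminated in the successive batches are compared with a harmonic series. We ask:
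\begin{center}
\emph{Can the guarantees of IS-SE be read off from what happens in a single batch?}
\end{center}

\subsection{Our contributions}

We show that they can. The number of batches is measured against the following quantity.

\begin{definition}[\citealp{JZZ25}]\label{def:R}
Start from $\bar L_0=1$ and $U_0=\emptyset$, and for $r\ge1$ let
\[
\bar L_r=4\bar L_{r-1}+\frac{\sum_{j\in U_{r-1}}\Delta_j^{-2}}{n-|U_{r-1}|},
\qquad
U_r=\Big\{j:\Delta_j\ge15\sqrt{2/\bar L_r}\Big\}.
\]
Let $R_I$ be the first $r$ with $|U_r|=n-1$. Let $\alpha$ count the indices $0\le r<R_I$ with $U_r\ne U_{r+1}$.\footnote{This is $\alpha$ as defined in the introduction of \citet{JZZ25}. Their theorem also lists the endpoint $R_I$ among the indices. Counting it increases $\alpha$ and so only weakens the bound proved here.}
\end{definition}

First, we remove the arm-by-arm accounting altogether. Apart from the usual logarithmic confidence factor, \emph{every batch costs $O(H_I)$}. The budget per arm at least quadruples in each batch, and there are only $n$ arms. Hence all batches before the last $\log_4 n$ cost $O(H_I)$ \emph{together}. This is the whole argument for the sample complexity. It needs no elimination times, no exchange of sums and no harmonic series.

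Second, we replace the joint induction by a statement about numbers alone. Definition~\ref{def:R} iterates an increasing function $\Phi$ of one variable, and the budgets of the algorithm satisfy $L_{r+1}\ge\Phi(L_r)$.

Third, to bound $R_I$ we keep the potential of \citet{JZZ25}, but write it as $\sum_j\min\{x,h_j\}$ for fixed numbers $h_j$. In this form it is monotone and bounded by inspection, and only a one-line growth estimate remains.

\medskip
\noindent{\bf Example.\ \ }
As in the first example of \citet{JZZ25}, consider one hard arm among many easy ones: $n\ge3$, $\Delta_2=n^{-1/2}$, and $\Delta_j=1$ for $j\ge3$. The easy arms enter $U_r$ at $r=5$, which gives $\bar L_6\ge n/2$. Five more steps pass $450n$, so $R_I\le11$. The grid $4^r$ needs $\Theta(\log n)$ steps to get this far.

\medskip
\noindent{\bf Notations and Conventions.\ \ }
We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Inside $O(\cdot)$, constants are absolute and $\log x$ stands for $\log\max\{x,2\}$.

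\section{Related work}

The closest work is \citet{JZZ25}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. The algorithm and the theorem are theirs. So are the choice of concentration event, the plan of showing $L_r\ge\bar L_r$, and the potential with its growth factor $451/450$. We use none of their results without proof. Their paper also has a separate theorem for linear bandits, which we do not treat.

Best arm identification with few rounds was studied earlier by \citet{HKK13}, \citet{AAAK17} and \citet{JYTXX23}, among others. \citet{TZZ19} proved a worst-case round lower bound of order $\log(1/\Delta_2)/\log\log(1/\Delta_2)$ for sample-efficient algorithms, and \citet{TD25} gave instance-dependent batch bounds for general pure exploration. For recent results on the instance-wise sample complexity without batching, see \citet{AKL26} and \citet{YZZ26}.

Two devices in our proof are standard. Giving the best arm the gap of the runner-up is a convention used by \citet{ABM10}. Truncated sums of inverse squared gaps appear in bounds for finding a nearly best arm, for instance in \citet{HKK13}.

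\section{Instance-Dependent Guarantees for Multi-Armed Bandits}

We recall the algorithm and then state its guarantees.

\subsection{The Algorithm}

Algorithm~\ref{alg} is IS-SE with the parameters of the theorem of \citet{JZZ25}: $\beta_{\rm conf}=5\sqrt2$, $\beta_{\rm sample}=25/9$ and $\beta_{\rm grid}=4$. It keeps a set $S_r$ of active arms and a budget $L_r$ per arm. An eliminated arm $j$ leaves behind an estimate $e_j$ of $\Delta_j^{-2}$, which is shared among the active arms in every later batch.

\begin{algorithm}[ht]
\caption{IS-SE \citep{JZZ25}}\label{alg}
\begin{algorithmic}[1]
\STATE $S_1\gets[n]$, \ $L_1\gets4$, \ $r\gets1$, \ $\delta_1\gets3\delta/\pi^2$
\WHILE{$|S_r|>1$}
\STATE $\ell_r\gets\log(r^2n/\delta_1)$, \ $w_r\gets\sqrt{2/L_r}$
\STATE for each $j\in S_r$, let $\hat p_j^r$ be the average of $\lceil L_r\ell_r\rceil$ new samples of arm $j$
\STATE for each $j\in S_r$, let $\epsilon_j^r\gets\max_{i\in S_r}\hat p_i^r-\hat p_j^r$
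\STATE $S_{r+1}\gets\{j\in S_r:\epsilon_j^r\le5w_r\}$
\STATE for each $j\in S_r\setminus S_{r+1}$, let $e_j\gets\frac{25}{9}(\epsilon_j^r)^{-2}$
\STATE $L_{r+1}\gets4L_r+\frac1{|S_{r+1}|}\sum_{j\in[n]\setminus S_{r+1}}e_j$
\STATE $r\gets r+1$
\ENDWHILE
\STATE output the arm in $S_r$
\end{algorithmic}
\end{algorithm}

\paragraph{Our approach.}
Call $c_r=|S_r|L_r$ the \emph{cost} of batch $r$. Clearing the denominator in the update gives
\begin{equation}\label{eq:cost}
c_{r+1}=\sum_{j\in S_{r+1}}4L_r+\sum_{j\notin S_{r+1}}e_j .
\end{equation}
Each arm contributes exactly one term. For a suboptimal arm $j$ that term is $O(\Delta_j^{-2})$, whether the arm is active or not. We can therefore bound the cost of a batch without knowing when any arm is eliminated.

\subsection{The Analysis}

\begin{theorem}[\citealp{JZZ25}]\label{thm:main}
For every instance $I$ and every $\delta\in(0,1)$, the following hold together with probability at least $1-\delta$.
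\begin{enumerate}
\item (Correctness) Algorithm~\ref{alg} stops and outputs arm $1$.
\item (Batch complexity) It runs at most $R_I$ batches. If all gaps are at most $15$, then
\begin{equation}\label{eq:R}
R_I\le\alpha+\log_{451/450}(450H_I/n)=O(\log(1/\Delta_2)).
\end{equation}
\item (Sample complexity) If all gaps are at most $15$, the number of pulls is
\[
O\Big(\big(\log(n/\delta)+\log\log\Delta_2^{-1}\big)\cdot\log\min\{n,\Delta_2^{-1}\}\cdot H_I\Big).
\]
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. Its outline is as follows.

\begin{proof}[Proof Sketch]
When all empirical means are accurate, the best arm survives, and \eqref{eq:cost} gives
\[
\Phi(L_r)\le L_{r+1}\le 900H_I/|S_{r+1}|,
\]
where $\Phi$ is the increasing function with $\bar L_{r+1}=\Phi(\bar L_r)$. The left inequality yields $L_r\ge\bar L_r$, so there are at most $R_I$ batches. The right inequality shows that a batch followed by $k$ others costs $O(H_I\min\{1,n4^{-k}\})$, and we sum over $k$. For \eqref{eq:R}, each of the $R_I-\alpha$ steps with $U_r=U_{r+1}$ multiplies a bounded nondecreasing potential by at least $451/450$.
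\end{proof}

\begin{remark}
A bound on the gaps is implicit in \citet{JZZ25}, and ours covers the usual case of means in $[0,1]$. The condition cannot be dropped, and $15$ is the largest constant for which \eqref{eq:R} is true. Indeed, if $n=2$ and $\Delta_2>15$, then $R_I=\alpha=1$ while $450H_I/n<1$. Part~3 also fails as $\Delta_2\to\infty$, since $H_I\to0$. Remark~\ref{rem:large} gives the form of both bounds for arbitrary gaps.
\end{remark}

\begin{remark}\label{rem:sharper}
Counting by batches also improves the theorem slightly. With $K=\max\{4,\min\{n,\Delta_2^{-1}\}\}$, the factor $\log\min\{n,\Delta_2^{-1}\}$ in part~3 can be replaced by $\log K/\log\log K$. We prove this in Appendix~\ref{app:sharper}, which is not needed for Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion and Future Work}

The analysis of IS-SE rests on two properties of a single update: the new budget is at least an increasing function of the old one, and the new batch costs $O(H_I)$. Randomness plays no further role once these are known. It would be interesting to find updates with the same two properties for other exploration problems, such as selecting the top $k$ arms.

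\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use one outside fact: the average of $t$ independent $\mathcal N(\mu,1)$ samples differs from $\mu$ by more than $w$ with probability at most $2e^{-tw^2/2}$ \citep[Corollary~5.5]{LS20}.

Put $h_j=450/\Delta_j^2$ for $j\ge2$, and $h_1=h_2$. Then $h_2=\max_jh_j$ and $\sum_{j=1}^nh_j\le900H_I$. For $0<x<h_2$, let
\[
m(x)=|\{j:h_j>x\}|,\qquad
W(x)=\sum_{j:\,h_j\le x}h_j,\qquad
\Phi(x)=4x+\frac{W(x)}{450\,m(x)} .
\]
The function $\Phi$ is increasing, because $W$ is nondecreasing and $m$ is positive and nonincreasing. In this notation, Definition~\ref{def:R} says that $\bar L_1=4$, that $R_I$ is the first $r\ge1$ with $\bar L_r\ge h_2$, and that
\[
U_r=\{j:h_j\le\bar L_r\},\qquad \bar L_{r+1}=\Phi(\bar L_r)\qquad(1\le r<R_I).
\]

\begin{lemma}\label{lem}
With probability at least $1-\delta$, arm $1$ is never eliminated, and for every $r\ge1$ such that batch $r+1$ is run,
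\[
\text{\rm(a)}\ \ 4L_r<h_j\ \text{ for all }j\in S_{r+1},
\qquad\quad
\text{\rm(b)}\ \ \Phi(L_r)\le L_{r+1}\le\frac{900H_I}{|S_{r+1}|}.
\]
\end{lemma}

\begin{proof}
Conditionally on the earlier batches, an arm $j$ pulled in batch $r$ has $|\hat p_j^r-\mu_j|>w_r$ with probability at most $2e^{-\ell_r}\le2\delta_1/(r^2n)$. These bounds sum to $\delta$ over $j\in[n]$ and $r\ge1$. Suppose that no such deviation occurs. If $1\in S_r$, then $\max_{i\in S_r}\hat p_i^r$ is within $w_r$ of $\mu_1$, so
\begin{equation}\label{eq:gap}
|\epsilon_j^r-\Delta_j|\le2w_r\qquad(j\in S_r).
\end{equation}
In particular $\epsilon_1^r\le2w_r$, so $1\in S_{r+1}$. Thus arm $1$ always survives, and \eqref{eq:gap} holds in every batch.

(a) A survivor $j\ne1$ has $\Delta_j\le7w_r$, that is, $4L_r\le392/\Delta_j^2<h_j$. Such a survivor exists because batch $r+1$ is run. Since $h_1\ge h_j$, the claim also holds for arm $1$.

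(b) An arm $j$ eliminated in batch $s$ has $w_s<\epsilon_j^s/5$, so \eqref{eq:gap} gives $\frac35\epsilon_j^s\le\Delta_j\le\frac75\epsilon_j^s$. Therefore
\[
h_j/450=\Delta_j^{-2}\le e_j\le\tfrac{49}{9}\Delta_j^{-2}\le h_j .
\]
Together with (a), this shows that every arm $j$ contributes at most $h_j$ to \eqref{eq:cost}, which proves the upper bound. By (a), every arm with $h_j\le L_r$ lies outside $S_{r+1}$. Hence $|S_{r+1}|\le m(L_r)$ and $\sum_{j\notin S_{r+1}}e_j\ge W(L_r)/450$, which proves the lower bound.
\end{proof}

From now on we work on the event of Lemma~\ref{lem}.

\subsection{Proof of Correctness}

We have $L_r\ge4^r$, and by (a) batch $r+1$ is run only if $L_r<h_2$. So the algorithm stops, and the remaining arm is arm $1$. \qed

\subsection{Proof of Batch Complexity}\label{app:batch}

Every batch $r\le R_I$ that is run has $L_r\ge\bar L_r$. Indeed, $L_1=\bar L_1$, and inductively
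\[
L_{r+1}\ge\Phi(L_r)\ge\Phi(\bar L_r)=\bar L_{r+1}.
\]
If batch $R_I$ is run, its budget is therefore at least $h_2$, and by (a) it is the last batch.

To prove \eqref{eq:R}, suppose that all gaps are at most $15$, so that every $h_j\ge2$. Let $q=451/450$ and
\[
F(x)=\sum_{j=1}^n\min\{x,h_j\}.
\]
This function is nondecreasing and at most $900H_I$. For $x<h_2$ it equals $x\,m(x)+W(x)$.

Call an index $0\le r<R_I$ \emph{idle} if $U_r=U_{r+1}$. There are $R_I-\alpha$ idle indices. If $r\ge1$ is idle and $x=\bar L_r$, then $r+1<R_I$, and $m$ and $W$ are unchanged from $x$ to $\Phi(x)$. So
\[
F(\bar L_{r+1})=\Phi(x)\,m(x)+W(x)=4x\,m(x)+q\,W(x)\ge q\,F(\bar L_r).
\]
At the start, $F(\bar L_1)=F(4)\ge2n$. If index $0$ is idle, then every $h_j>4$, and $F(4)=4n\ge q\cdot2n$. In either case
\[
2n\,q^{R_I-\alpha}\le F(\bar L_{R_I})\le900H_I,
\]
which is the inequality in \eqref{eq:R}. Finally, $\bar L_r\ge4^r$ gives $\alpha\le R_I=O(\log(1/\Delta_2))$. Together with $H_I/n\le\Delta_2^{-2}$, this gives the asymptotic bound in \eqref{eq:R}. \qed

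\subsection{Proof of Sample Complexity}

Let $B\le R_I=O(\log(1/\Delta_2))$ be the number of batches. The first batch costs $4n$. For $2\le r\le B$, part (b) gives $L_r\le c_r\le900H_I$. As budgets at least quadruple, also $c_r\le n4^{r-B}L_B\le n4^{r-B}\cdot900H_I$. Thus
\begin{equation}\label{eq:total}
\sum_{r=1}^Bc_r\le4n+900H_I\sum_{r=2}^B\min\{1,n4^{r-B}\}\le4n+900H_I\min\{B,\ \log_4n+3\}.
\end{equation}
If all gaps are at most $15$, then $n=O(H_I)$, so the right side is $O(H_I\log\min\{n,\Delta_2^{-1}\})$. Batch $r$ makes $|S_r|\lceil L_r\ell_r\rceil\le2\ell_Bc_r$ pulls, and $\ell_B=O(\log(n/\delta)+\log\log\Delta_2^{-1})$. This proves part~3 and completes the proof of Theorem~\ref{thm:main}. \qed

\begin{remark}\label{rem:large}
The same proof covers arbitrary gaps. Let $\kappa=\max\{1,\Delta_n^2/225\}$, so that every $h_j\ge2/\kappa$. Replacing $2n$ by $2n/\kappa$ in Appendix~\ref{app:batch} gives $R_I\le\alpha+\log_q(450\kappa H_I/n)$. Part~3 holds after adding the $O(n\log(n/\delta))$ pulls of the first batch.
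\end{remark}

\section{Proof of Remark~\ref{rem:sharper}}\label{app:sharper}

Let $\lambda=2\sqrt{\log K}\ge2$, and call an index $1\le r<B$ a \emph{jump} if $L_{r+1}>\lambda L_r$. By Lemma~\ref{lem}(a) and the quadrupling of budgets, the costs $c_{r+1}$ of the indices that are not jumps sum to at most
\[
\lambda\sum_{j=1}^n\ \sum_{r<B:\ j\in S_{r+1}}L_r\le\lambda\sum_{j=1}^n\frac43\cdot\frac{h_j}4\le300\lambda H_I .
\]
Suppose that there are $J\ge1$ jumps. The last jump $r$ has $\lambda^{J-1}\le L_r<h_2$, so $J\le1+\log_\lambda h_2$. A jump $r$ followed by $k$ further jumps has $L_{r+1}\le\lambda^{-k}L_B$. As in \eqref{eq:total}, it satisfies $c_{r+1}\le900H_I\min\{1,n\lambda^{-k}\}$. The jumps therefore contribute at most
\[
900H_I\min\{J,\ \log_\lambda n+3\}\le900H_I\big(3+\log_\lambda(450K^2)\big),
\]
where we used $\min\{n,h_2\}\le450K^2$. Both $\lambda$ and $\log_\lambda(450K^2)$ are $O(\log K/\log\log K)$. Adding $c_1=4n=O(H_I)$ and multiplying by $2\ell_B$ proves the claim. \qed

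\end{document}
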